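\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\s}{{\mathcal S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The number of observations needed to test a linear model against convex or concave alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We ask how many observations are needed to test a linear regression model in $d$ predictors against all convex or concave functions whose $L^1$ distance from the model is at least a small constant and whose $L^4$ distance is bounded. The errors are i.i.d.\ with unknown distribution and bounded variance, and the design density lies within a constant factor of a given log-concave density. In this setting the double cone likelihood ratio test needs at least $e^{cd}$ observations. We show that a test of $F$ type always succeeds with $\exp(C\sqrt{d\log d})$ observations, and with $Cd^2$ if the design distribution is known exactly. Both exponents, $1/2$ and $2$, are optimal on the Euclidean ball. When the factor is a constant larger than one, the answer is $\exp(d^{1/3+o(1)})$ for the cube and for the normal distribution, and it is superpolynomial for every log-concave density. If the design is only known to be log-concave, every test needs $\exp(c\sqrt d)$ observations, even with normal errors. Thus knowledge of the ancillary design distribution decides whether polynomially many observations are enough.

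\section{Introduction}
Suppose that we observe $(X_i,Y_i)\in\R^d\times\R$, $d\ge 2$, where
\begin{equation}\label{eq:model}
Y_i=\phi_0(X_i)+\sigma\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ are i.i.d.\ $\mu$. The $\epsilon_i$ are independent of them and i.i.d.\ from an unknown distribution $G$ with mean 0 and variance 1, and $0<\sigma\le1$. We want to test $H_0:\phi_0\in\A$, the space of affine functions. \citet{SM17} proposed the likelihood ratio test against the {\em double cone} of convex or concave functions. A shape restriction removes the need to choose a bandwidth. Does it also remove the curse of dimensionality?

To make the question precise, fix a log-concave distribution $\nu$ on $\R^d$ and let
$$\M(\nu,\eta):=\{\mu:\ e^{-\eta}\le d\mu/d\nu\le e^{\eta}\},\qquad \eta\ge0,$$
be the class of possible design distributions. When $\eta=0$ the design distribution is known. When $\eta$ is a positive constant and $\nu$ is uniform on a convex body, we have the usual assumption that the design density is bounded above and below. For $0<\rho\le 1$, let $\F(\nu,\rho)$ consist of the functions $\phi$ that are convex or concave on the interior of the support of $\nu$ and satisfy
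\begin{equation}\label{eq:alt}
\inf_{\ell\in\A}\|\phi-\ell\|_{L^1(\nu)}\ge\rho,\qquad \inf_{\ell\in\A}\|\phi-\ell\|_{L^4(\nu)}\le1 .
\end{equation}
No smoothness or Lipschitz condition is imposed. Fix $\alpha\in(0,1/4]$. We write $n^*(\nu,\eta)$ for the least $n$ at which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ on $\F(\nu,\rho)$, for all $\mu\in\M(\nu,\eta)$ and all $G$ and $\sigma$ as above.

We prove that for every log-concave $\nu$, every fixed $\eta>0$, every sufficiently small fixed $\rho$, and all large $d$,
\begin{equation}\label{eq:summary}
n^*(\nu,0)\le Cd^2,\qquad \exp(c\,d^{1/8})\le n^*(\nu,\eta)\le\exp\big(C\sqrt{d\log d}\big),
\end{equation}
with constants that do not depend on $\nu$ or $d$. Both upper bounds are attained by adding suitable regressors to the linear model and comparing residual sums of squares. At these sample sizes, with high probability, {\em every} response vector can be interpolated by a convex function, so the double cone statistic carries no information. The tests succeed because they use the distribution of the design, and not only the design points. In the three examples below we identify the correct power of $d$. In each, $0\le\eta\le1$, $\rho$ is small and fixed, and $d$ is large. \newline

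{\bf Example 1:} Let $\nu$ be uniform on a Euclidean ball. Then $cd^2/\log^2d\le n^*(\nu,0)\le Cd^2$ and
$$c\big(\log d+\sqrt{\eta d}\big)\le\log n^*(\nu,\eta)\le C\big(\log d+\sqrt{\eta d\log d}\big).$$
So the upper bounds in~\eqref{eq:summary} can be improved only in the logarithmic terms. A polynomial sample size is possible only if the design density is known to a relative accuracy of order $(\log d)^2/d$. \newline

{\bf Example 2:} Let $\nu$ be a normal distribution. Then
$$c\big(\log d+(\eta^2d)^{1/3}\big)\le\log n^*(\nu,\eta)\le C\big(\log d+(\eta^2d\log^2d)^{1/3}\big).$$

{\bf Example 3:} Let $\nu$ be uniform on a cube, the domain considered by \citet{SM17}. The lower bound of Example 2 holds again, and so does the upper bound with larger powers of $\log d$. For design densities on the cube that lie between two constants $e^{-\eta}<e^{\eta}$, the required sample size is therefore $\exp(d^{1/3+o(1)})$. \newline

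These lower bounds use a non-normal error distribution under $H_0$. We also prove that if the errors are normal and the design is only known to be log-concave, then $\exp(c\sqrt d)$ observations are needed.

Two facts underlie the stretched exponential upper bounds. First, every log-concave distribution admits a smoothing operator that acts on linear functions by a scalar and has few large eigenvalues, as the Ornstein--Uhlenbeck semigroup does for the normal distribution. Second, if we shrink the design slightly, then a convex function either drops visibly in mean or is almost unchanged by this operator.

Lack-of-fit tests for parametric regression are usually analyzed with $d$ fixed; see, e.g., \citet{HM93}, \citet{Stute97}, \citet{FH01}, \citet{BHL03} and \citet{GL05}. The same is true of convex regression; see \citet{KGGS24}. \citet{WWG19} and \citet{HSS22} study tests against general convex cones in the Gaussian sequence model. That amounts to conditioning on the design, and at our sample sizes the resulting cone is all of $\R^n$. The closest positive results that we know concern convex sets under a known normal distribution. \citet{DNS23} detect convex truncation from $O(d)$ samples, and \citet{DS21} give a weak learning algorithm; both use radial statistics. \citet{KOS08} pass from stability under Gaussian noise to polynomial approximation, and we follow that idea. Our lower bounds descend from the random polytopes of \citet{Nazarov03}, from their use by \citet{CFSS17}, and from the matching of radial profiles by which \citet{Eldan11} showed that polynomially many random points do not determine the volume of a convex body. That the distribution of an ancillary statistic can be indispensable in high dimensions was shown, in a different problem, by \citet{RR97}. To our knowledge the bounds above are new.

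Section~\ref{sec:prelim} collects facts about log-concave distributions and explains why the likelihood ratio test fails. Section~\ref{sec:proc} describes our test and states the general upper and lower bounds. Section~\ref{sec:ex} returns to the examples, and Section~\ref{sec:ext} treats unknown log-concave designs. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
A distribution $\nu$ on $\R^d$ is {\it log-concave} if it has a density $e^{-V}$ with $V:\R^d\to(-\infty,\infty]$ convex. It is {\it centered} if its mean is zero, and {\it isotropic} if in addition its covariance is the identity. The testing problem is affinely invariant, so we may take $\nu$ to be isotropic whenever convenient. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\nu)$, and $g_\pm$ for the positive and negative parts of $g$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

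We use the following known results for log-concave $\nu$.
\begin{itemize}
\item[(L1)] If $\nu$ is centered, then $V(0)\le\inf V+d$ \citep{Fradelizi97}.
\item[(L2)] If $p\not\equiv0$ is a polynomial of degree at most two, then $\nu(|p|\le u\|p\|_4)\le C\sqrt u$ for all $u>0$ \citep{CW01}. In particular $\|p\|_4$ is at most a constant times a median of $|p|$, and $\|p\|_4\le C\|p\|_1$.
\item[(L3)] If $\nu$ is isotropic, then $\nu\big(\big||x|-\sqrt d\big|\ge u\sqrt d\big)\le C\exp(-cu^3\sqrt d)$ for $0\le u\le1$ \citep{GM11}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $\nu$ be centered and log-concave, and let $X\sim\nu$.
\begin{itemize}
\item[(i)] For $t\ge0$, the law of $e^{-t}X$ has a density $r_t\le e^{2td}$ with respect to $\nu$.
\item[(ii)] Every convex $g\in L^1(\nu)$ satisfies $\|g_-\|_4\le C\|g\|_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $r_t(x)=e^{td}\exp\{V(x)-V(e^tx)\}$. Where $V(e^tx)$ is finite, convexity and (L1) give $V(x)-V(e^tx)\le(1-e^{-t})\{V(0)-V(e^tx)\}\le td$.

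(ii) Let $a=\|g\|_1>0$. By Pr\'ekopa's theorem, $z\mapsto\nu(g\le z)$ is log-concave. It is at least $3/4$ at $z=4a$ and at most $1/4$ at $z=-4a$. Hence $\nu(g\le-z)\le3^{-(z-4a)/(8a)}$ for $z\ge4a$, and we integrate this bound.
\end{proof}

\subsection{Testing with the double cone}
Let $\s\subset\R^n$ be the space of evaluations of affine functions at the design points. Let $SSE_0$, $SSE_I$ and $SSE_D$ be the residual sums of squares of the affine, convex and concave fits. The statistic of \citet{SM17} is $T=\{SSE_0-\min(SSE_I,SSE_D)\}/SSE_0$.

\begin{prop}\label{prop:lrt}
Let $\nu$ be log-concave, $\mu\in\M(\nu,\eta)$, and $d$ larger than an absolute constant. With probability at least $1-n^2e^{2\eta-cd}$ the design is such that $T=1$ for every response vector outside $\s$.
\end{prop}
\begin{proof}
Let $D(x)$ be the infimum of the $\nu$-measures of the closed half-spaces containing $x$. \citet[Theorem 1.1]{BGP24} show that $\int D\,d\nu\le\exp(-cd/L_\nu^2)$, where $L_\nu$ is the isotropic constant, and $L_\nu\le C$ by \citet{KL25}. If $X_i$ lies in the convex hull of the other design points, every closed half-space containing $X_i$ contains one of them. This happens for some $i$ with probability at most $n^2e^{2\eta}\int D\,d\nu$. Otherwise each design point is strictly separated from the rest by a hyperplane. Any response vector is then interpolated by a maximum of $n$ affine functions, so $SSE_I=0$.
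\end{proof}

\section{Our procedure}\label{sec:proc}
Let $\V$ be a fixed linear space of functions on $\R^d$, of dimension $N\ge1$. Let $SSE_1$ be the residual sum of squares of the fit over $\A+\V$. We reject $H_0$ when
\begin{equation}\label{eq:test}
T_\V:=\frac{SSE_0-SSE_1}{SSE_0}>\frac{4N}{\alpha(n-1)},
\end{equation}
with $0/0=0$. This is the $F$-test with a cutoff that does not rely on normality.

\begin{lemma}\label{lem:level}
If $n\ge1+4d/\alpha$, the test~\eqref{eq:test} has level at most $\alpha$, conditionally on the design, for every $G$.
\end{lemma}
\begin{proof}
Under $H_0$, $T_\V=0$ if all the $\epsilon_i$ are equal. Otherwise let $U$ be the unit vector proportional to $(\epsilon_i-\bar\epsilon)_{i\le n}$. Then $T_\V=|\Pi_1U|^2/(1-|\Pi_2U|^2)$, where $\Pi_1,\Pi_2$ are orthogonal projections determined by the design, of ranks at most $N$ and $d$. The vector $U$ is exchangeable and its coordinates sum to zero, so $\E\, UU^\top\preceq I/(n-1)$. By Markov's inequality, each of the events $|\Pi_2U|^2>1/2$ and $|\Pi_1U|^2>2N/\{\alpha(n-1)\}$ has probability at most $\alpha/2$.
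\end{proof}

From now on fix $\bar\eta\ge1$ and assume $\eta\le\bar\eta$. Take $\mu\in\M(\nu,\eta)$ and $\phi_0\in\F(\nu,\rho)$. The statistic is unchanged when all responses change sign, so we may assume that $\phi_0$ is convex. Let $\ell$ be its $L^2(\mu)$ projection onto $\A$, and put $g:=\phi_0-\ell$. If $\ell_0\in\A$ and $\|\phi_0-\ell_0\|_4\le1$, then $\|\ell-\ell_0\|_2\le e^{\eta}$. So by (L2), with $B=Ce^{\bar\eta}$,
\begin{equation}\label{eq:g}
g\mbox{ is convex},\qquad g\perp\A\mbox{ in }L^2(\mu),\qquad \|g\|_1\ge\rho,\qquad\|g\|_4\le B .
\end{equation}
The next lemma, proved in Section~\ref{app:proofs}, reduces the study of power to finding one element of $\V$ that is correlated with $g$.

\begin{lemma}\label{lem:power}
Suppose that some $u\in\V$ satisfies $\int u^2d\mu\le1$ and $|\int gu\,d\mu|\ge\beta$, where $0<\beta\le1$. There is $C=C(\alpha,\bar\eta)$ such that the test~\eqref{eq:test} rejects with probability at least $1-\alpha$ in each of the following cases:
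\begin{itemize}
\item[(i)] $n\ge C(d^2+N\beta^{-2}+\beta^{-4})$;
\item[(ii)] $|u|\le1$, $u\perp\A$ in $L^2(\mu)$, and $n\ge C(d^2+N\beta^{-2})$.
\end{itemize}
\end{lemma}

When the design distribution is known, a single added regressor detects all of $\F(\nu,\rho)$.

\begin{thm}\label{thm:known}
For every log-concave $\nu$ we have $n^*(\nu,0)\le Cd^2/\rho^2$, where $C$ depends only on $\alpha$.
\end{thm}
\begin{proof}
Center $\nu$, take $t=1/d$, and let $\V$ be spanned by $u=e^{-2}(1-r_t)$, with $r_t$ as in Lemma~\ref{lem:basic}. Then $|u|\le1$, and $u\perp\A$ because $X$ and $e^{-t}X$ have the same mean. By convexity,
$$\int g\,(1-r_t)\,d\nu=\E g(X)-\E g(e^{-t}X)\ge(1-e^{-t})\{\E g(X)-g(0)\}.$$
The quantity in braces is the $L^1(\nu)$ distance from $g$ to a supporting affine function at $0$, so it is at least $\rho$ by~\eqref{eq:alt}. Now apply Lemma~\ref{lem:level}, and Lemma~\ref{lem:power}(ii) with $\beta=\rho/(2e^2d)$.
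\end{proof}

\subsection{Power when the design is known approximately}
The correlation in the last proof can be as small as $1/d$, and an error of that order in the design density can cancel it. We then need more regressors. They come from the following theorem, proved in Section~\ref{app:smooth}.

Call a Markov kernel $P$ a {\it smoother} for $\nu$ if it is self-adjoint and positive semidefinite on $L^2(\nu)$. Let $N_P(\kappa)$ be the dimension of its spectral subspace for the interval $(\kappa,1]$.

\begin{thm}\label{thm:smooth}
Let $\nu$ be centered and log-concave on $\R^d$, $d\ge1$, and let $s>0$. There is a smoother $P$ for $\nu$ such that
\begin{itemize}
\item[(i)] $P(x,\cdot)$ has mean $e^{-s}x$ for $\nu$-almost every $x$;
\item[(ii)] $\int u\,Pu\,d\nu\le e^{-s}\|u\|_2^2$ whenever $\int u\,d\nu=0$;
\item[(iii)] $N_P(e^{-s\Lambda})\le2(9d)^{2\Lambda}$ for all $\Lambda>0$.
\end{itemize}
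\end{thm}

The spectral subspace in (iii) plays the role of the polynomials of degree less than $\Lambda$. We use it after shrinking the design. Let $X\sim\nu$, let $Z$ be a random label with finitely many values, and put
$$\bar X:=\E(X\mid Z),\qquad X^{(t)}:=\bar X+e^{-t}(X-\bar X).$$
Write $\nu_t$ for the law of $X^{(t)}$, $r_t$ for its density with respect to $\nu$, and $\|\cdot\|_{p,t}$ for the norm of $L^p(\nu_t)$. Except in Example 3 the label is constant and $\nu$ is centered, so that $X^{(t)}=e^{-t}X$. We need two conditions, with constants $C_0$ and $H\ge2$.
\begin{itemize}
\item[(A1)] For each $s\in(0,1]$ there is a smoother $P$ for $\nu_t$ such that $N_P(e^{-s\Lambda})\le d^{C_0\Lambda}$ for all $\Lambda\ge1$, and $Ph(X^{(t)})\ge\E\{h(X^{(t+s)})\mid X^{(t)}\}$ for all convex $h\in L^2(\nu_t)$.
\item[(A2)] Every convex $h\in L^1(\nu)$ satisfies $\|h_-\|_{4,t}\le H(\|h\|_1+\|h\|_{1,t})$.
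\end{itemize}
For a constant label, $\nu_t$ is centered and log-concave. Both conditions then hold with absolute constants, by Theorem~\ref{thm:smooth}, Jensen's inequality and Lemma~\ref{lem:basic}(ii).

\begin{thm}\label{thm:general}
There are constants $c,C$, depending only on $\alpha,\rho,\bar\eta$ and $C_0$, with the following property. Let $\nu$ be log-concave, $1/d\le\eta\le\bar\eta$ and $0<t\le c\eta$. Assume (A1), (A2) and $R:=\int r_t^2d\nu<\infty$. Then
\begin{equation}\label{eq:general}
\log n^*(\nu,\eta)\le C\Big(\log R+\frac\eta t\,\log H\,\log d\Big),
\end{equation}
and the bound is attained by a test of the form~\eqref{eq:test}.
\end{thm}
\begin{proof}
Let $g$ be as in~\eqref{eq:g}, $w:=d\mu/d\nu$, and $m(v):=\E g(X^{(v)})$. The constants in this proof depend only on the quantities named in the theorem, and we take $c\le1$.

We have $X^{(v+s)}=e^{-s}X^{(v)}+(1-e^{-s})\bar X$, and $g(\bar X)\le\E\{g(X^{(v)})\mid Z\}$ by Jensen's inequality. Hence
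\begin{equation}\label{eq:ray}
g(X^{(v+s)})-g(X^{(v)})\le(1-e^{-s})\big[\E\{g(X^{(v)})\mid Z\}-g(X^{(v)})\big].
\end{equation}
The bracket has mean zero and $L^1$ norm at most $2\|g\|_{1,v}$. So $m$ is non-increasing and
\begin{equation}\label{eq:up}
\E\{g(X^{(v+s)})-g(X^{(v)})\}_+\le s\|g\|_{1,v}.
\end{equation}
Also $m$ is convex, being a convex non-decreasing function of $e^{-v}$.

{\it Step 1: the size of $g$ after shrinking.} Put $a:=\|g\|_{1,t}$. Since $\int gw\,d\nu=0$, we have $\|g_+\|_1\le e^{2\eta}\|g_-\|_1$. Therefore $\|g_-\|_1\ge\rho/(1+e^{2\bar\eta})=:2c_1$. By~\eqref{eq:up} with $v=0$,
$$a\ge\|g_-\|_{1,t}\ge2c_1-tB\ge c_1,$$
provided $c$ is small. Inequality~\eqref{eq:ray} also holds for the convex function $g_+^4$, and gives $\|g_+\|_{4,t}\le B$. With (A2) we obtain, for some $C_1\ge1$,
\begin{equation}\label{eq:four}
\|g\|_{4,t}\le B+H(B+a)\le C_1Ha.
\end{equation}

{\it Step 2: a correlated function.} We construct a space $\mathcal Q\subset L^2(\nu_t)$, not depending on $g$ or $\mu$, that contains the constants and a function $q$ with
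\begin{equation}\label{eq:q}
\|q\|_{2,t}\le1,\qquad\Big|\int gqw\,d\nu_t\Big|\ge c_2\eta a,\qquad c_2:=\frac{e^{-\bar\eta}}{4\bar\eta}.
\end{equation}
If $|\int gw\,d\nu_t|\ge\eta a$, then $q=1$ will do. Suppose not. Then $|m(t)|\le\eta a+(e^\eta-1)a$, while $|m(0)|\le(e^\eta-1)B$. As $a\ge c_1$, this gives $m(0)-m(t)\le C_2\eta a$. By convexity of $m$,
$$m(t)-m(t+s)\le C_2\eta as/t\qquad\mbox{for all }s>0.$$
Fix $s:=e^{-2\bar\eta}t/\{4(C_2+1)\eta\}$ and take $P$ from (A1). The function $g-Pg$ has mean zero under $\nu_t$. So by (A1),~\eqref{eq:up} and $t\le\eta$,
\begin{align*}
\|g-Pg\|_{1,t}=2\|(g-Pg)_+\|_{1,t}&\le2\,\E\{g(X^{(t)})-g(X^{(t+s)})\}_+\\
&\le2\{m(t)-m(t+s)\}+2sa\ \le\ e^{-2\bar\eta}a/2.
\end{align*}
Let $\chi=\operatorname{sign}(g)$. The function $g(\chi-P\chi)$ is nonnegative. By self-adjointness its integral under $\nu_t$ is at most $\|g-Pg\|_{1,t}$. Hence
\begin{align*}
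\int g\,(P\chi)\,w\,d\nu_t&=\int|g|w\,d\nu_t-\int g(\chi-P\chi)w\,d\nu_t\\
&\ge e^{-\bar\eta}a-e^{\bar\eta}\|g-Pg\|_{1,t}\ \ge\ e^{-\bar\eta}a/2.
\end{align*}
Put $\Lambda:=s^{-1}\log(4e^{2\bar\eta}C_1H)\ge1$. Let $\mathcal Q$ be the spectral subspace of $P$ for $(e^{-s\Lambda},1]$, and let $q$ be the projection of $P\chi$ onto $\mathcal Q$. Then $\|q\|_{2,t}\le1$ and $\|P\chi-q\|_{2,t}\le e^{-s\Lambda}$. By~\eqref{eq:four}, replacing $P\chi$ by $q$ changes the last integral by at most $e^{-\bar\eta}a/4$. This proves~\eqref{eq:q}.

{\it Step 3: returning to $\mu$.} Let $K:=\{2e^{\bar\eta}C_1H/(c_2\eta)\}^4$, $E:=\{r_t\le KR\}$ and
$$\V:=\{q\,r_t1_E:\ q\in\mathcal Q\}.$$
Markov's inequality gives $\nu_t(E^c)\le1/K$. Take $q$ from~\eqref{eq:q} and $u=q\,r_t1_E$. Then $\int u^2d\mu\le e^\eta KR$. By H\"older's inequality and~\eqref{eq:four},
$$\Big|\int gu\,d\mu\Big|=\Big|\int_Egqw\,d\nu_t\Big|\ge c_2\eta a-e^{\bar\eta}C_1HaK^{-1/4}\ge c_1c_2\eta/2.$$
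After normalizing $u$, Lemma~\ref{lem:power}(i) applies with $\beta=c'\eta^3H^{-2}R^{-1/2}$ and $\log N\le C_0\Lambda\log d$. Since $\eta\ge1/d$ and $\Lambda\le C(\eta/t)\log H$, this and Lemma~\ref{lem:level} give~\eqref{eq:general}.
\end{proof}

\begin{cor}\label{cor:upper}
For every log-concave $\nu$ and $0\le\eta\le\bar\eta$,
$$\log n^*(\nu,\eta)\le C\big(\log d+\sqrt{\eta d\log d}\big),$$
where $C$ depends only on $\alpha,\rho$ and $\bar\eta$.
\end{cor}
\begin{proof}
As $n^*$ is non-decreasing in $\eta$, we may assume $\eta\ge1/d$. Use a constant label, so that $R\le e^{2td}$ by Lemma~\ref{lem:basic}(i). Take $t=\min\{c\eta,(\eta\log d/d)^{1/2}\}$ in Theorem~\ref{thm:general}.
\end{proof}

\subsection{Lower bounds}
There is a random convex function whose values at the design points are nearly independent, and whose distribution at $x$ depends only on $|x|$. It can be detected only through this radial dependence. If $|X|$ is concentrated the dependence is weak, and a small change in the design density removes it. This leads to the following result, proved in Section~\ref{app:random}.

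\begin{thm}\label{thm:lower}
There are absolute constants $c,\rho_0,n_0>0$ such that the following holds. Let $\nu$ be isotropic and log-concave, $\rho\le\rho_0$, $0\le\eta\le1$ and $n_0\le n\le e^{c\sqrt d}$. Then $n^*(\nu,\eta)>n$ if either
\begin{itemize}
\item[(a)] $n(\log n)^2\,\Var_\nu(|X|^2)\le cd^2$, or
\item[(b)] $n\,\nu\big(\big||x|^2/d-1\big|>c\eta/\log n\big)\le c$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:lower}
Let $\nu$ be log-concave, $\rho\le\rho_0$ and $0<\eta\le1$. If $d$ exceeds a constant depending only on $\eta$, then $\log n^*(\nu,\eta)\ge c\,\eta^{3/4}d^{1/8}$.
\end{cor}
\begin{proof}
By (L3), the probability in (b) is at most $C\exp\{-c\eta^3\sqrt d/(\log n)^3\}$. So (b) holds when $(\log n)^4$ is a small multiple of $\eta^3\sqrt d$.
\end{proof}

Theorem~\ref{thm:known} and Corollaries~\ref{cor:upper} and~\ref{cor:lower}, with monotonicity in $\eta$, prove~\eqref{eq:summary}.

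\section{Examples}\label{sec:ex}
Throughout this section $0\le\eta\le1$, $\rho\le\rho_0$, and $d$ exceeds an absolute constant. The constants in the upper bounds depend only on $\alpha$ and $\rho$. As before, in applying Theorem~\ref{thm:general} we may assume $\eta\ge1/d$.

\subsection{Example 1}
\begin{thm}\label{thm:ball}
If $\nu$ is uniform on a ball, then $cd^2/\log^2d\le n^*(\nu,0)\le Cd^2$ and
$$c\big(\log d+\sqrt{\eta d}\big)\le\log n^*(\nu,\eta)\le C\big(\log d+\sqrt{\eta d\log d}\big).$$
\end{thm}
\begin{proof}
Only the lower bounds remain to be shown. The isotropic ball has radius $\sqrt{d+2}$, and $|X|^2/(d+2)$ is Beta$(d/2,1)$. So $\Var(|X|^2)=4d/(d+4)$, and Theorem~\ref{thm:lower}(a) gives $n^*(\nu,\eta)\ge cd^2/\log^2d$. Also $\nu(||x|^2/d-1|>u)\le e^{-ud/2}$ for $u\ge2/d$. If $\eta d$ exceeds a large constant, (b) therefore holds with $\log n$ a small multiple of $\sqrt{\eta d}$. If not, the term $\log d$ dominates.
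\end{proof}

\subsection{Example 2}
The normal distribution has no boundary, so shrinking it costs less.

\begin{thm}\label{thm:gauss}
If $\nu$ is a non-degenerate normal distribution, then
$$c\big(\log d+(\eta^2d)^{1/3}\big)\le\log n^*(\nu,\eta)\le C\big(\log d+(\eta^2d\log^2d)^{1/3}\big).$$
\end{thm}
\begin{proof}
Take $\nu$ standard and use a constant label. For $t\le1/4$,
$$R=\{1-(1-e^{-2t})^2\}^{-d/2}\le e^{4t^2d}.$$
The upper bound follows from Theorem~\ref{thm:general} with $t=\min\{c\eta,(\eta\log d/d)^{1/3}\}$. For the lower bound we have
\begin{equation}\label{eq:shell}
\Var(|X|^2)\le2d,\qquad\nu\big(\big||x|^2/d-1\big|>u\big)\le2e^{-cu^2d}\quad(0\le u\le1).
\end{equation}
So Theorem~\ref{thm:lower}(a) gives $n^*(\nu,\eta)\ge cd/\log^2d$. When $\eta^2d$ is large, (b) holds with $\log n$ a small multiple of $(\eta^2d)^{1/3}$.
\end{proof}

\subsection{Example 3}
Shrinking the cube towards its center gives $R=e^{td}$, as for the ball. We can do better by writing the uniform distribution as a mixture and shrinking each component towards its own mean. The construction is in Section~\ref{app:proofs}.

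\begin{lemma}\label{lem:cube}
Let $\nu$ be uniform on $[-1,1]^d$. There is a label $Z$ such that, for $0<t\le c$, (A1) holds with an absolute constant $C_0$, (A2) holds with $H=10d$, and $\log R\le C(1+t^2d)$.
\end{lemma}

\begin{thm}\label{thm:cube}
If $\nu$ is uniform on a cube, then
$$c\big(\log d+(\eta^2d)^{1/3}\big)\le\log n^*(\nu,\eta)\le C\big(\log^2d+(\eta^2d\log^4d)^{1/3}\big).$$
\end{thm}
\begin{proof}
The isotropic cube satisfies~\eqref{eq:shell}, by Hoeffding's inequality, and the lower bound follows as in Theorem~\ref{thm:gauss}. For the upper bound use Lemma~\ref{lem:cube} in Theorem~\ref{thm:general}, with $t=\min\{c\eta,(\eta\log^2d/d)^{1/3}\}$.
\end{proof}

\section{Extension to unknown log-concave designs}\label{sec:ext}
The proof of Theorem~\ref{thm:lower}(b) uses a rough design density and non-normal errors. One might hope that a test could do without knowledge of the design if both were ruled out. The next theorem, proved in Section~\ref{app:random}, shows that polynomially many observations would still not be enough.

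\begin{thm}\label{thm:lc}
There are absolute constants $c,\rho_1,d_0>0$ such that for each $d\ge d_0$ there is a rotation invariant log-concave distribution $\mu_0$ with the following property. Let $n\le e^{c\sqrt d}$, and suppose that a test rejects with probability at most $1/4$ when $X\sim\mu_0$ and $Y$ is an independent standard normal variable. Then its power is less than $1/2$ in some model~\eqref{eq:model} with normal errors, a log-concave design $\mu$, and a convex $\phi_0\in\F(\mu,\rho_1)$.
\end{thm}

If that design $\mu$ were revealed, $Cd^2$ observations would suffice by Theorem~\ref{thm:known}. The theorem applies in particular to every test that depends on the design only through the observed points, as likelihood ratio tests do.

\section{Discussion}
For designs within a constant factor of a given log-concave distribution, convex or concave lack of fit of fixed size can be detected long before the convex fit stops interpolating the data. How long before depends on how well the design distribution is known. On the ball, the logarithm of the required sample size grows like $\log d+\sqrt{\eta d}$, up to a factor $\sqrt{\log d}$.

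The results have several limits. Our bounds match only up to logarithmic factors, which for $\eta>0$ lie in the exponent. We prove no upper bound to match Theorem~\ref{thm:lc}, where no reference distribution is given. We have not determined whether the lower bounds of Section~\ref{sec:ex} persist when the errors are known to be normal. Finally, unlike the double cone test, the test of Theorem~\ref{thm:general} depends on $\nu$, $\eta$ and $\rho$. We make no claim about the cost of computing its regressors, or about its power outside the double cone.

\appendix
\section{Appendix}
\subsection{A smoother for log-concave distributions}\label{app:smooth}
We prove Theorem~\ref{thm:smooth}. Call a centered log-concave $\nu$ {\it regular} if its density is $e^{-V}$ on a bounded open convex set $K$ and zero elsewhere, with $V$ smooth and $V$ and all its derivatives bounded on $K$.

We use the moment measure construction of \citet{BB13} and \citet{CK15}. For regular $\nu$, the following facts are in \citet[Section 1, Proposition 4.1 and Lemma 4.3]{Klartag14}; (M3) is due to \citet[Theorem 4.3]{Kolesnikov14}.
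\begin{itemize}
\item[(M1)] There is a smooth convex $\psi$ on $\R^d$ such that $\nabla\psi$ is a diffeomorphism onto $K$ that carries the probability measure $\omega(d\zeta)=e^{-\psi(\zeta)}d\zeta$ to $\nu$. With $A:=\nabla^2\psi$, we have $\log\det A=V(\nabla\psi)-\psi$.
\item[(M2)] The Laplacian of the manifold $\R^d$ with metric $A$ and measure $\omega$ is $\mathcal Lu=\tr(A^{-1}\nabla^2u)-\langle\nabla V(\nabla\psi),\nabla u\rangle$. The diffusion that it generates does not explode.
\item[(M3)] Let $\Gamma(u,v)=\langle A^{-1}\nabla u,\nabla v\rangle$, $\Gamma(u)=\Gamma(u,u)$ and $\Gamma_2(u)=\frac12\mathcal L\Gamma(u)-\Gamma(u,\mathcal Lu)$. Then $\Gamma_2(u)\ge\Gamma(u)/2$ for smooth $u$.
\item[(M4)] The Brascamp--Lieb inequality $\Var_\omega(u)\le\int\Gamma(u)\,d\omega$ holds.
\end{itemize}
Let $P_s$ be the transition semigroup of the diffusion. As on any weighted manifold, it is self-adjoint and positive semidefinite on $L^2(\omega)$ and has a smooth kernel $p_s$. For bounded $u$, $P_su$ is a smooth solution of the heat equation for $s>0$; see \citet{Grigoryan09}.

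We bound the Hilbert--Schmidt norm of $P_s$ through the Harnack inequality of \citet{Wang97}; see \citet{BGL14} for this method and \citet{Milman18} for related eigenvalue bounds. The manifold need not be geodesically complete, so we cannot simply quote that inequality. A coupling supplies the gradient bound that its proof needs. \newline

{\it Step 1: a gradient bound.} Differentiating the identity in (M1) gives $\mathcal L\nabla\psi=-\nabla\psi$. So the diffusion $\zeta_s$ and its image $\xi_s=\nabla\psi(\zeta_s)$ satisfy
$$d\zeta_s=\sqrt2\,A(\zeta_s)^{-1/2}dB_s-\nabla V(\xi_s)\,ds,\qquad d\xi_s=\sqrt2\,A(\zeta_s)^{1/2}dB_s-\xi_s\,ds.$$
Since $\xi_s$ is bounded, $\E\xi_s=e^{-s}\xi_0$.

Run a second copy $(\zeta'_s,\xi'_s)$ with the same Brownian motion. Put $D(\zeta,\zeta'):=\langle\nabla\psi(\zeta)-\nabla\psi(\zeta'),\zeta-\zeta'\rangle\ge0$. With $F=A(\zeta_s)^{1/2}$ and $F'=A(\zeta'_s)^{1/2}$, It\^o's formula shows that the drift of $D(\zeta_s,\zeta'_s)$ is
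$$-D(\zeta_s,\zeta'_s)-\langle\xi_s-\xi'_s,\nabla V(\xi_s)-\nabla V(\xi'_s)\rangle+2\tr\{(F-F')(F^{-1}-F'^{-1})\}.$$
The inner product is nonnegative because $V$ is convex. The trace equals $\sum_j(2-\kappa_j-\kappa_j^{-1})\le0$, where $\kappa_j>0$ are the eigenvalues of $FF'^{-1}$. So $e^sD(\zeta_s,\zeta'_s)$ is a nonnegative local supermartingale, and $\E D(\zeta_s,\zeta'_s)\le e^{-s}D(\zeta_0,\zeta'_0)$.

Let $\delta$ be the Riemannian distance. The Cauchy--Schwarz inequality along a straight segment gives $\delta^2\le D$, as in \citet[Lemma 5.1]{Kolesnikov14}. If $u$ is bounded and 1-Lipschitz for $\delta$, then
$$|P_su(\zeta)-P_su(\zeta')|\le e^{-s/2}D(\zeta,\zeta')^{1/2}.$$
Since $D(\zeta,\zeta+h)=\langle A(\zeta)h,h\rangle+o(|h|^2)$, letting $\zeta'\to\zeta$ gives
\begin{equation}\label{eq:grad}
\Gamma(P_su)\le e^{-s}.
\end{equation}
Integrating over $\zeta'\sim\omega$ instead shows that $P_su(\zeta)\to\int u\,d\omega$ as $s\to\infty$.

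{\it Step 2: concentration.} For $u$ as above, the martingale $P_{s-r}u(\zeta_r)$, $0\le r\le s$, has quadratic variation at most $2$, by~\eqref{eq:grad}. Hence $P_s(e^{\lambda u})\le\exp(\lambda P_su+\lambda^2)$ for real $\lambda$. Letting $s\to\infty$ gives $\int e^{\lambda(u-\int u\,d\omega)}d\omega\le e^{\lambda^2}$. By truncation this extends to every integrable 1-Lipschitz $u$. Averaging over $\lambda\sim N(0,2b)$, we get
\begin{equation}\label{eq:conc}
\int\exp\Big\{b\Big(u-\int u\,d\omega\Big)^2\Big\}d\omega\le(1-4b)^{-1/2},\qquad0<b<1/4.
\end{equation}

{\it Step 3: the Harnack inequality.} Let $u$ be a positive constant plus a nonnegative smooth function with compact support, and put $h_r=P_{s-r}u$. Then $h_r$ is bounded away from $0$ and $\infty$, and $\Gamma(h_r)$ is bounded by~\eqref{eq:grad}. The chain rule and (M3) give
$$(\partial_r+\mathcal L)(h\log h)=\frac{\Gamma(h)}h,\qquad(\partial_r+\mathcal L)\frac{\Gamma(h)}h=2h\,\Gamma_2(\log h)\ge\frac{\Gamma(h)}h.$$
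Thus $e^{-r}\{\Gamma(h_r)/h_r\}(\zeta_r)$, $r<s$, is a bounded local submartingale, and so a submartingale. Integrating the first identity along the diffusion, we obtain
\begin{equation}\label{eq:rls}
P_s(u\log u)-P_su\log P_su\ge(e^s-1)\frac{\Gamma(P_su)}{P_su}.
\end{equation}
Let $(\gamma_p)_{1\le p\le2}$ be a smooth path from $\zeta$ to $\zeta'$ with constant Riemannian speed $l$. Apply~\eqref{eq:rls} to $u^p$, and write $z=p^{-1}\Gamma(\log P_su^p)^{1/2}(\gamma_p)$. Then
$$\frac d{dp}\Big\{\frac1p\log P_su^p(\gamma_p)\Big\}\ge(e^s-1)z^2-lz\ge-\frac{l^2}{4(e^s-1)}.$$
Integrating over $p$ and taking the infimum over paths gives
\begin{equation}\label{eq:harnack}
\{P_su(\zeta)\}^2\le P_s(u^2)(\zeta')\exp\Big\{\frac{\delta(\zeta,\zeta')^2}{2(e^s-1)}\Big\}.
\end{equation}

{\it Step 4: counting eigenvalues.} Let $S=\log(8d+1)$ and $\bar\delta(\zeta)=\{\int\delta(\zeta,\zeta')^2\omega(d\zeta')\}^{1/2}$. Take $s=S$ in~\eqref{eq:harnack}, divide by the exponential, and integrate over $\zeta'$. Jensen's inequality gives $\{P_Su(\zeta)\}^2\le e^{\bar\delta(\zeta)^2/(16d)}\int u^2d\omega$. By duality,
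$$\int p_S(\zeta,\zeta')^2\,\omega(d\zeta')\le e^{\bar\delta(\zeta)^2/(16d)}.$$
The function $\bar\delta$ is 1-Lipschitz. Since $\int\nabla\psi\,d\omega=0$, integration by parts gives
$$\int\bar\delta^2d\omega\le\iint D\,d\omega\,d\omega=2\int\langle\nabla\psi(\zeta),\zeta\rangle\,\omega(d\zeta)=2d.$$
Hence $\bar\delta^2\le4d+2(\bar\delta-\int\bar\delta\,d\omega)^2$. By~\eqref{eq:conc} with $b=1/(8d)$,
$$\iint p_S^2\,d\omega\,d\omega\le e^{1/4}\Big(1-\frac1{2d}\Big)^{-1/2}\le2.$$
So the semigroup has an orthonormal basis of eigenfunctions, with eigenvalues $e^{-s\lambda_j}$, and $\sum_je^{-2S\lambda_j}\le2$. At most $2e^{2S\Lambda}\le2(9d)^{2\Lambda}$ of the $\lambda_j$ lie below $\Lambda$. Transporting $P_s$ to $K$ by $\nabla\psi$ proves the theorem for regular $\nu$: (i) comes from Step 1, and (ii) from (M4).

{\it Step 5: general $\nu$.} Restrict $\nu$ to bounded open convex sets that are relatively compact in the interior of its support and exhaust it. Mollify $V$, normalize and recenter. This gives regular $\nu^k\to\nu$ weakly, with bounded second moments. Let $P^k$ be their smoothers. Along a subsequence, $\nu^k(dx)P^k(x,dx')$ converges weakly to a symmetric law $\nu(dx)P(x,dx')$.

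For bounded continuous $u,v$ we have $\int u\,P^kv\,d\nu^k\to\int u\,Pv\,d\nu$. Such functions are dense in $L^2(\nu)$, so $P$ is a smoother and satisfies (ii). By uniform integrability, the identity $\iint u(x)(x'-e^{-s}x)P^k(x,dx')\nu^k(dx)=0$ passes to the limit, which gives (i).

If (iii) failed, the form $\int u\,Pu\,d\nu-e^{-s\Lambda}\int u^2d\nu$ would be positive definite on a finite-dimensional space of dimension greater than $2(9d)^{2\Lambda}$. Positive definiteness of a finite matrix is an open condition. We may therefore take this space to consist of bounded continuous functions, and the corresponding form for $P^k$ is then positive definite on it for large $k$. This contradicts (iii) for $P^k$. \qed

\subsection{A random convex function}\label{app:random}
Fix $\tau,\kappa>0$. Let $\Xi$ be a Poisson process on $\R^d\times\R$ with intensity $N(0,\tau^2I)(dv)\,e^{-b}db$, and put
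$$M(x):=\sup_{(v,b)\in\Xi}\big\{\langle v,x\rangle+b-\tau^2\kappa/2\big\},\qquad\theta(x):=\frac{\tau^2}2(|x|^2-\kappa).$$
The process $M-\theta$ is a max-stable process of Brown--Resnick type; see \citet{KSH09}. The points whose affine function exceeds $z$ at $x$ have total intensity $e^{\theta(x)-z}$. Therefore
\begin{equation}\label{eq:gumbel}
\P\{M(x)\le z\}=\exp(-e^{\theta(x)-z}).
\end{equation}
The function $M$ is convex. Almost surely it is finite at all rational points, and hence everywhere.

\begin{lemma}\label{lem:decouple}
Let $\nu$ be isotropic and log-concave, let $X_1,\dots,X_m$ be i.i.d.\ $\nu$ and independent of $M$, and let $h\in\R$. The total variation distance between the joint law of the pairs $(X_i,M(X_i)\vee h)$ and the product of their laws is at most
$$m\,\nu(\theta>1)+Cm^2\big(e^{-h-\tau^2d/16}+e^{-c\sqrt d}\big).$$
\end{lemma}
\begin{proof}
By (L3) applied to $(X_1-X_2)/\sqrt2$, we have $\P(|X_1-X_2|^2<d/2)\le Ce^{-c\sqrt d}$. So it is enough to treat fixed points $x_i$ with $\theta(x_i)\le1$ and $|x_i-x_j|^2\ge d/2$ for $i\ne j$.

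Let $A_i$ be the set of $(v,b)$ whose affine function exceeds $h$ at $x_i$. Then $M(x_i)\vee h$ is determined by $\Xi\cap A_i$. An affine function that exceeds $h$ at $x_i$ and $x_j$ does so at their midpoint, and
$$\theta\Big(\frac{x_i+x_j}2\Big)=\frac{\theta(x_i)+\theta(x_j)}2-\frac{\tau^2|x_i-x_j|^2}8\le1-\frac{\tau^2d}{16}.$$
So $A_i\cap A_j$ has intensity at most $e^{1-h-\tau^2d/16}$. In computing $M(x_i)\vee h$, replace $\Xi$ on $A_i\cap\bigcup_{j<i}A_j$ by a fresh independent copy. The resulting variables are independent and have the right laws. They agree with the original ones unless $\Xi$ or a copy has a point in a replaced set. This has probability at most $m^2e^{1-h-\tau^2d/16}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:} Take $\kappa=d$ and $\tau^2=64(\log n)/d$. Then $\theta(x)=32(\log n)(|x|^2/d-1)$ and $e^{-\tau^2d/16}=n^{-4}$. Call a quantity {\it negligible} if it can be made smaller than any given absolute constant by taking $c$ small and $n_0$ large in the theorem.

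Under (a), $n\int\theta^2d\nu$ is negligible. Under (b), $n\,\nu(|\theta|>\eta/4)$ is negligible. In both cases $n\,\nu(|\theta|>1)$ is negligible, and so is the bound of Lemma~\ref{lem:decouple} for $h=0$ and $m\le2n$.

{\it The regression function.} A median of $|\theta|$ is at most $1$, so $\|\theta\|_4\le C$ by (L2). Then~\eqref{eq:gumbel} gives $\E\|M_+\|_4^4\le C$. Hence for a small absolute $\gamma>0$, the function $\phi_0:=\gamma M_+$ has $\|\phi_0\|_4\le1$ with probability at least $0.95$.

Where $|\theta(x)|\le1$, both $\P\{M(x)\le0\}$ and $\P\{M(x)\ge1\}$ exceed $0.065$. By Lemma~\ref{lem:decouple} with $m=2$, the variances of $\nu(M\le0)$ and $\nu(M\ge1)$ are negligible. So with probability at least $0.95$ both measures are at least $1/20$. On this event, suppose that $\ell\in\A$ and $\|M_+-\ell\|_1\le\varepsilon$. Then $\nu(|\ell|\le40\varepsilon)\ge1/40$, so $\|\ell\|_4\le C\varepsilon$ by (L2). It follows that $1/20\le\|M_+\|_1\le(C+1)\varepsilon$. Thus, for an absolute $\rho_0>0$,
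\begin{equation}\label{eq:member}
\P\{\phi_0\in\F(\nu,\rho_0)\}\ge0.9 .
\end{equation}

{\it The design.} Let $Q_\theta$ be the law of $M_+(x)$ when $\theta(x)=\theta$. By~\eqref{eq:gumbel},
\begin{equation}\label{eq:ratio}
\Big|\log\frac{dQ_0}{dQ_\theta}(z)\Big|=\big|(e^\theta-1)e^{-z}-\theta1\{z>0\}\big|\le2|\theta|\qquad(z\ge0,\ |\theta|\le1).
\end{equation}
We will choose $\mu_M\in\M(\nu,\eta)$ so that, if $X_1,\dots,X_n$ are i.i.d.\ $\mu_M$ given $M$, the joint law of the pairs $(X_i,M_+(X_i))$ is at negligible distance from $(\nu\otimes Q_0)^n$.

Under (a), take $\mu_M=\nu$. By Lemma~\ref{lem:decouple} we may treat the pairs as independent, each with law $\nu(dx)Q_{\theta(x)}(dz)$. By~\eqref{eq:ratio}, the squared Hellinger distance between $Q_\theta$ and $Q_0$ is at most $C\theta^2$; for $|\theta|>1$ this is trivial. So the squared Hellinger distance between the two product laws is at most $Cn\int\theta^2d\nu$, which is negligible.

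Under (b), let $w(x,z)=(dQ_0/dQ_{\theta(x)})(z)$ if $|\theta(x)|\le\eta/4$, and $w(x,z)=1$ otherwise. Define $\mu_M(dx)\propto w(x,M_+(x))\,\nu(dx)$. Since $|\log w|\le\eta/2$, we have $\mu_M\in\M(\nu,\eta)$. Sample from $\mu_M$ by rejection: propose $X\sim\nu$, and accept with probability $e^{-\eta/2}w(X,M_+(X))$.

By Lemma~\ref{lem:decouple}, outside an event of negligible probability the first $2n$ proposed pairs can be coupled to agree with independent pairs from $\nu(dx)Q_{\theta(x)}(dz)$. For independent pairs the acceptance rate is $e^{-\eta/2}>0.6$, so the probability of fewer than $n$ acceptances is negligible. The accepted pairs are then i.i.d.\ with law $w(x,z)\nu(dx)Q_{\theta(x)}(dz)$. This law equals $\nu\otimes Q_0$ on the set $|\theta(x)|\le\eta/4$, which proves the claim.

{\it Conclusion.} Put $Y_i=\phi_0(X_i)+e_i$ with independent $e_i\sim N(0,1/2)$. The law of the data, averaged over $M$, is within $0.1$ of the law under which $X_i\sim\nu$ and $Y_i=\gamma U_i+e_i$, with independent $U_i\sim Q_0$. The latter belongs to $H_0$: its regression function is constant, and its error variance is at most $1$ for small $\gamma$. A test of level $1/4$ therefore has average power at most $0.35$. By~\eqref{eq:member} it cannot have power $3/4$ throughout the alternative. The same holds for smaller samples, since observations can be discarded. \qed \newline

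\noindent{\bf Proof of Theorem~\ref{thm:lc}:} Let $\nu$ be uniform on the ball of radius $\sqrt{d+2}$. Put $L=c_0\sqrt d$ with $c_0$ a small absolute constant, and assume that $d$ is large. Take $\kappa=d+2$ and $\tau^2=160L/d$, and let $J=\tau^2\kappa/2$. Under $\nu$, the variable $\theta(X)$ has the log-concave density
$$f(y)=\frac d{2J}\Big(1+\frac yJ\Big)^{d/2-1},\qquad-J\le y\le0.$$
For small $c_0$ we have $(\log f)'\ge(d/2-1)/J\ge2L$. Let $M'=M+\log L$. When $\theta(x)=y$, the variable $M'(x)$ has density $q_y(z)=Le^{y-z}\exp(-Le^{y-z})$, which is jointly log-concave in $(y,z)$.

{\it The design.} On the rectangle $\W=[-\frac18,0]\times[-\frac18,\frac18]$ define
$$\Phi(y,z)=2L(y^2+y+z^2)-z-Le^{y-z}.$$
On $\W$ we have $0.77\le e^{y-z}\le1.14$. The Hessian of $\Phi$ has eigenvalues $4L$ and $4L-2Le^{y-z}>0$. Both partial derivatives are positive, and $\Phi\ge-2L$. Extend $\Phi$ to $\{y\le0\}$ by setting $\Phi(y,z)=\Phi(y\vee(-\frac18),z\vee(-\frac18))$ for $z\le\frac18$, and $\Phi=\infty$ for $z>\frac18$. The extension is convex and non-decreasing in each argument. Since $\theta$ and $M'$ are convex,
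$$\mu_M(dx)\propto\exp\{-\Phi(\theta(x),M'(x))\}\,\nu(dx)$$
is log-concave. Let $\xi:=2\sqrt L\,\{M'\vee(-\frac18)\}$. This function is convex, and $|\xi|\le\sqrt L/4$ on the support of $\mu_M$. If the measure in the last display vanishes, put $\mu_M=\nu$ and $\xi=0$ instead. No proposal below is accepted in that case, so it is counted in the failure probability.

{\it One independent pair.} The function $\pi(y,z)=f(y)q_y(z)e^{-\Phi(y,z)}$ is log-concave. With $\vartheta(y):=2Ly^2+(2L-1)y$, on $\W$ we have
\begin{equation}\label{eq:factor}
\pi(y,z)=Lf(y)\,e^{-\vartheta(y)}\,e^{-2Lz^2}\le\pi(0,0)\,e^{-2L(y^2+z^2)}.
\end{equation}
Log-concavity along rays from the origin gives $\pi(y,z)\le\pi(0,0)e^{-L(|y|\vee|z|)/4}$ outside $\W$. So the mass of $\pi$ outside $\W$ is at most $C\pi(0,0)e^{-L/32}$. Also $\pi\ge c\,\pi(0,0)$ on $[-1/d,0]^2$, and $\pi(0,0)\ge1$. Hence $\int\pi\ge c/d^2$, and the fraction of the mass outside $\W$ is at most $e^{-L/40}$.

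Define $\mu_0(dx)\propto\exp\{-\vartheta(\theta(x)\vee(-\frac18))\}\,\nu(dx)$. It is rotation invariant, and it is log-concave because $\vartheta$ is convex and increasing on $[-\frac18,0]$. The same ray argument in one variable gives $\mu_0(\theta<-\frac18)\le e^{-L/40}$.

Now let $(X,z)$ have law proportional to $e^{-\Phi(\theta(x),z)}q_{\theta(x)}(z)\,dz\,\nu(dx)$, and condition on $(\theta(X),z)\in\W$. By~\eqref{eq:factor}, $X$ and $z$ become independent. The law of $X$ is $\mu_0$ conditioned on $\theta\ge-\frac18$, and that of $2\sqrt L\,z$ is $N(0,1)$ truncated to $[-\sqrt L/4,\sqrt L/4]$. So without conditioning, the law of $(X,2\sqrt L\{z\vee(-\frac18)\})$ is within $Ce^{-L/40}$ of $\mu_0\otimes N(0,1)$.

{\it The sample.} Sample from $\mu_M$ by rejection from $\nu$, accepting with probability $e^{-2L-\Phi}$. This probability depends on $M$ only through $M\vee h$, where $h=-\frac18-\log L$. By Lemma~\ref{lem:decouple}, if $c_0$ is small, the first $\lceil e^{4L}\rceil$ proposed pairs are within $e^{-L}$ of being independent. For independent pairs the acceptance rate is $e^{-2L}\int\pi\ge e^{-3L}$. So at least $e^L/2$ of them are accepted, except with probability $4e^{-L}$. Let $X_1,X_2,\dots$ be i.i.d.\ $\mu_M$ given $M$. We have shown that for $n\le e^{L/80}$,
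\begin{equation}\label{eq:tv}
d_{TV}\Big(\mbox{law of }(X_i,\xi(X_i))_{i\le n},\ \{\mu_0\otimes N(0,1)\}^n\Big)\le Cne^{-L/40}.
\end{equation}

{\it The regression function.} Let $p$ be any of the $O(d^2)$ monomials $x_i$, $x_ix_j$, $\xi$, $\xi x_i$, $\xi^2$, $\xi^4$. Let $\bar p$ be its mean under the product of $\mu_0$ and the truncated normal law above. On the relevant supports $|p|\le Cd$. So~\eqref{eq:tv} with $n=2$ gives $\E(\int p\,d\mu_M-\bar p)^2\le Cd^2e^{-L/40}$. With probability tending to one, all these moments are within $d^{-10}$ of the values $\bar p$.

The distribution $\mu_0$ is centered, and its covariance is a multiple of the identity that is at least $I/2$. So on this event, with norms taken under $\mu_M$, we have $\|\xi\|_2=1+o(1)$ and $\|\xi\|_4^4=3+o(1)$, and the projection of $\xi$ onto $\A$ has norm $o(1)$. For every $\ell\in\A$ it follows that $\|\xi-\ell\|_2\ge(1+\|\ell\|_2)/2$. By (L2), $\|\xi-\ell\|_4\le C(1+\|\ell\|_2)$. H\"older's inequality now gives
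$$\|\xi-\ell\|_1\ge\frac{\|\xi-\ell\|_2^3}{\|\xi-\ell\|_4^2}\ge c.$$
So $\phi_0:=\xi/2$ lies in $\F(\mu_M,\rho_1)$ with probability tending to one, for an absolute $\rho_1>0$.

Finally add $N(0,3/4)$ errors to $\phi_0$. By~\eqref{eq:tv}, for $n\le e^{L/80}$ the law of the data, averaged over $M$, is within $o(1)$ of $\{\mu_0\otimes N(0,1)\}^n$. The average power is therefore at most $1/4+o(1)$, which proves the theorem. \qed

\subsection{Proofs of the remaining lemmas}\label{app:proofs}
\noindent{\bf Proof of Lemma~\ref{lem:power}:} Take $\nu$ isotropic. Constants here depend only on $\alpha$ and $\bar\eta$. Let $W$ and $\mathbf u$ be the vectors with entries $W_i=g(X_i)+\sigma\epsilon_i$ and $u(X_i)$, and let $\Pi$ be the projection onto $\s$. Then $SSE_0\le|W|^2$. Projecting $W$ onto the direction $\mathbf u-\Pi\mathbf u$ gives
\begin{equation}\label{eq:num}
(SSE_0-SSE_1)^{1/2}\ge\frac{|\langle W,\mathbf u\rangle|-|\Pi W|\,|\Pi\mathbf u|}{|\mathbf u|}.
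\end{equation}
Each of the finitely many bounds below follows from Markov's inequality. Their constants can be chosen so that all hold together with probability at least $1-\alpha$.

First, $|W|^2\le Cn$ and $|\mathbf u|^2\le Cn$. Next let $\tilde X_i=(1,X_i)$. We have $\E\tilde X_1\tilde X_1^\top\succeq e^{-\bar\eta}I$, and $\E|\tilde X_1|^4\le Cd^2$ by (L2). The expected squared Frobenius distance of $n^{-1}\sum\tilde X_i\tilde X_i^\top$ from its mean is thus at most $Cd^2/n$. So its least eigenvalue is at least $e^{-\bar\eta}/2$ when $n/d^2$ is large. By~\eqref{eq:g}, the vectors $W_i\tilde X_i$ have mean zero and $\E|W_1\tilde X_1|^2\le Cd$. Hence $|\Pi W|^2\le Cd$.

In case (i), H\"older's inequality gives $\E|W_1u(X_1)|^{4/3}\le C$. We use the inequality $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ of \citet{vBE65}, valid for independent centered $\xi_i$ and $1\le p\le2$. It gives $|\langle W,\mathbf u\rangle|\ge n\beta-Cn^{3/4}\ge n\beta/2$. Since $|\Pi\mathbf u|\le|\mathbf u|$, the right side of~\eqref{eq:num} is at least $c\beta\sqrt n-C\sqrt d$. This is at least $c'\beta\sqrt n$, because $d^2+\beta^{-4}\ge2d\beta^{-2}$.

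In case (ii), the argument used for $\Pi W$ also gives $|\Pi\mathbf u|^2\le Cd$. Chebyshev's inequality gives $|\langle W,\mathbf u\rangle|\ge n\beta-C\sqrt n$. Since $d\le\sqrt n$, the right side of~\eqref{eq:num} is again at least $c'\beta\sqrt n$.

In both cases $T_\V\ge c\beta^2$. This exceeds the cutoff in~\eqref{eq:test} when $n\beta^2/N$ is large. \qed \newline

\noindent{\bf Proof of Lemma~\ref{lem:cube}:} We first work in one coordinate. Choose the integer $K$ with $2d\le2^K<4d$. Put $a_k=\operatorname{sign}(k)(1-2^{-|k|})$ for $|k|<K$, and $a_{\pm K}=\pm1$. For $|k|\le K$, let $\chi_k$ equal $1$ at $a_k$ and $0$ at the other nodes, be linear between nodes, and vanish outside $[-1,1]$. These functions are log-concave and sum to one on $[-1,1]$.

Give a uniform variable $X$ the label $k$ with probability $\chi_k(X)$. The probability $\pi_k$ of this label is comparable to $2^{-|k|}$, and so are the distances from $a_k$ to its neighbors. Label the $d$ coordinates independently, and let $Z$ be the vector of labels.

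{\it The bound on $R$.} Let $b_k$ be the mean of component $k$. After shrinking, the density of one coordinate relative to the uniform law is $r=\sum_k\chi_k^t$, where $\chi_k^t(x)=e^t\chi_k(b_k+e^t(x-b_k))$. The function $\chi_k^t$ vanishes outside the support of $\chi_k$. For $|k|<K$ we have $|\chi_k^t-\chi_k|\le Ct$, since $\chi_k$ has Lipschitz constant $O(2^{|k|})$ on $\R$. For $|k|=K$ the same bound holds outside an interval of length $O(t/d)$ at the endpoint, where the difference is at most $1$. Almost every point lies in at most two supports. So $\int_{-1}^1(r-1)^2dx\le C(t^2+t/d)$, and taking the product over coordinates gives $\log R\le C(t^2d+1)$.

{\it Condition (A2).} Let $h$ be convex with $\|h\|_1=a>0$, and let $x_0$ be an interior point of the cube. The set $E=\{h\le2a\}$ has measure at least $1/2$. So $x_0/d+(1-1/d)E$ has measure at least $1/8$, and on this set $h\le h(x_0)/d+2a$. Hence $h(x_0)/d+2a\ge-8a$. That is, $h\ge-10da$ throughout the interior.

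{\it Condition (A1).} Apply Theorem~\ref{thm:smooth} in dimension one to each shrunken component, centered at $b_k$, to obtain smoothers $P^k$. Let $p$ be the kernel that draws a label $k$ from its conditional law given the shrunken coordinate and then applies $P^k$. Write $\langle\cdot,\cdot\rangle$ for the inner product under the law of the shrunken coordinate, and use a subscript $k$ for component $k$. Then
\begin{equation}\label{eq:mix}
\langle u,pv\rangle=\sum_k\pi_k\langle u,P^kv\rangle_k.
\end{equation}
So $p$ is a smoother, and $P:=p^{\otimes d}$ is a smoother for $\nu_t$. Given $X^{(t)}$ and $Z$, the product of the chosen kernels has mean $X^{(t+s)}$. Jensen's inequality then gives $Ph(X^{(t)})\ge\E\{h(X^{(t+s)})\mid X^{(t)}\}$ for convex $h$.

It remains to count eigenvalues. Let $\bar u_k$ and $v_k$ be the mean and variance of $u$ under component $k$. For small $t$, the minimum of the densities of two neighboring components has integral at least $c$. Hence $(\bar u_{k+1}-\bar u_k)^2\le C(v_k+v_{k+1})$. For $k>0$,
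$$2^{-k/2}|\bar u_k-\bar u_0|\le\sum_{0\le j<k}2^{-(k-j)/2}\;2^{-j/2}|\bar u_{j+1}-\bar u_j|,$$
and likewise for $k<0$. Young's convolution inequality gives $\sum\pi_k(\bar u_k-\bar u_0)^2\le C\sum\pi_kv_k$, and so $\Var(u)\le C\sum\pi_kv_k$. By~\eqref{eq:mix} and Theorem~\ref{thm:smooth}(ii), for $s\le1$,
\begin{equation}\label{eq:gap}
\langle u,u-pu\rangle\ge(1-e^{-s})\sum_k\pi_kv_k\ge cs\Var(u).
\end{equation}
By~\eqref{eq:mix} and Theorem~\ref{thm:smooth}(iii), $\langle u,pu\rangle\le e^{-s\Lambda}\langle u,u\rangle$ on a subspace of codimension at most $(4K+2)81^\Lambda$. Thus $p$ is compact. Write its nonzero eigenvalues as $e^{-s\lambda_j}$, in decreasing order. Then $\lambda_0=0$, $\lambda_j\ge c$ for $j\ge1$ by~\eqref{eq:gap}, and at most $(4K+2)81^\Lambda$ of the $\lambda_j$ lie below $\Lambda$. Since $81<e^5$, we have $\sum_je^{-5\lambda_j}\le CK$. So for $S=C\log d$ with $C$ large,
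$$\sum_je^{-S\lambda_j}\le1+CKe^{-c(S-5)}\le1+1/d.$$
The eigenvalues of $P$ are the products of $d$ eigenvalues of $p$. Therefore $N_P(e^{-s\Lambda})\le e^{S\Lambda}(1+1/d)^d\le d^{C_0\Lambda}$ for all $\Lambda\ge1$. \qed

\end{document}
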